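# Set independence for propositional theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabbay and Schlechta study the rules obeyed by the independence relation $\langle X\mid Y\mid Z\rangle$ on arbitrary sets of functions. We ask which rules hold when the set consists of the models of a propositional theory, in a possibly infinite language. These rules form a $\Pi^1_1$-complete set, strictly between the rules for arbitrary sets and those for finite languages. We characterize them by the termination of a process which splits values. For recursively axiomatized theories, with the variables divided into fixed computable blocks, the rules form a $\Pi^0_3$-complete set. Sets of pointwise minimal models of theories, in contrast, obey just the recursively enumerable rules of arbitrary sets.

## 1 Introduction

### 1.1 Independence and definability

For a set $\Sigma$ of functions, $\langle X\mid Y\mid Z\rangle$ says that whenever two members agree on $Y$, some member follows the first on $X\cup Y$ and the second on $Y\cup Z$. Gabbay and Schlechta [GS11] show that this relation has no finite characterization, and outline how its rules arise from trees which build new functions out of old ones.

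Their intended function sets are sets of preferred models. In an infinite language, most sets of models cannot be described by a theory, and one often requires of a preferential structure that it preserve definability. This suggests our question: *does independence obey additional rules when $\Sigma$ is the model set of a theory, and if so, which?*

The two neighbouring cases are known from database theory, where the triples are the embedded multivalued dependencies of Fagin [Fag77]. The absence of a finite axiomatization goes back to [PP80] and [SW82]. The rules for arbitrary relations are generated by the chase [BV84], of which the trees of [GS11] are a form. The rules for finite relations have a recursively enumerable complement. Herrmann [Her95] proved both sets undecidable, and this is the closest earlier result. Li [Li22b] and Kühne and Yashfe [KY22] proved undecidability for discrete probabilistic independence.

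Model sets of theories are compact relations. Taylor [Tay00] studies the related question of which equations can be satisfied by continuous operations on a given space. As far as we know, the independence rules of compact relations have not been considered.

### 1.2 Overview

We compare four sets of rules, defined precisely in Section 1.4:

- $\mathsf{All}$, the rules for arbitrary sets of models;
- $\mathsf{Th}$, the rules for model sets of theories;
- $\mathsf{Ax}$, the rules for recursively axiomatized theories, with fixed computable blocks of variables;
- $\mathsf{Fin}$, the rules for finite languages.

**Theorem 1.1.**

1. $\mathsf{All}\subsetneq\mathsf{Th}\subsetneq\mathsf{Ax}\subsetneq\mathsf{Fin}$.
2. $\mathsf{Th}$ is $\Pi^1_1$-complete.
3. $\mathsf{Ax}$ is $\Pi^0_3$-complete. The same holds with decidable theories in place of recursively axiomatized ones.
4. The rules which hold in the set of pointwise minimal models of every theory are exactly those in $\mathsf{All}$. They are recursively enumerable.

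Completeness refers to computable many-one reductions. Section 2 contains basic results and proves (4). Section 3 gives the lower bounds. Section 4 characterizes $\mathsf{Th}$, finishes the proof, and draws consequences.

### 1.3 Discussion of two simple examples

Passing from a set of models to the models of its theory means taking the topological closure. This may destroy independence.

**Example 1.1.**

(1) Let $y$ range over $\mathbb N$, and let $x=z$ be the parity of $y$. Then $\langle x\mid y\mid z\rangle$ holds. Code $y=n$ by the model of variables $y_0,y_1,\dots$ in which only $y_n$ is false. The closure has a new value $y=\infty$ and contains $(0,\infty,0)$ and $(1,\infty,1)$, so the triple fails. We can repair this by adding a parity variable to the code of $y$, which splits $\infty$ in two.

(2) Let $y,y'$ range freely over $\mathbb N$. Let $x=z=1$ if $y=y'$, and $x=z=0$ otherwise. Then $\langle x\mid y,y'\mid z\rangle$ holds. Code the values of $y$ and $y'$ in any compact spaces, and take a cluster point $(\eta,\eta')$ of the pairs $(n,n)$. Each product neighbourhood of it contains two such pairs, hence also a pair $(n,n')$ with $n\ne n'$. So the closure contains $(1,\eta,\eta',1)$ and $(0,\eta,\eta',0)$. This time no choice of codes helps.

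The second example does not yet give a rule, since a different closed set may satisfy the same triples. Our task is to find triples which force an obstruction of this kind.

### 1.4 Basic definitions

**Definition 1.1.** A *function set* over $L$ is a set $\Sigma\subseteq\prod_{t\in L}K_t$. It is *compact* if the $K_t$ are compact Hausdorff spaces and $\Sigma$ is closed.

Let $X,Y,Z\subseteq L$. Functions $f,g\in\Sigma$ *combine* for $\langle X\mid Y\mid Z\rangle$ if some $h\in\Sigma$ agrees with $f$ on $X\cup Y$ and with $g$ on $Y\cup Z$. The triple *holds* in $\Sigma$ if all $f,g\in\Sigma$ which agree on $Y$ combine for it. We write $\langle X\mid\mid Z\rangle$ when $Y=\emptyset$.

**Definition 1.2.** A *rule* over a finite set $L$ of *letters* has finitely many premises and one conclusion. Each is a triple of pairwise disjoint subsets of $L$. A function set over $L$ *refutes* the rule if the premises hold in it and the conclusion does not.

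Let $I$ be a set of propositional variables and $\Sigma\subseteq\{0,1\}^I$. Pairwise disjoint *blocks* $I_t\subseteq I$, for $t\in L$, turn $\Sigma$ into the function set
$$\{(f\restriction I_t)_{t\in L}:f\in\Sigma\}.$$
The rule *holds* in $\Sigma$ if no choice of blocks refutes it.

We write $\mathrm{Mod}(T)$ for the set of models of a theory $T$. These sets are exactly the closed subsets of $\{0,1\}^I$, so they give compact function sets.

**Definition 1.3.** $\mathsf{All}$, $\mathsf{Th}$ and $\mathsf{Fin}$ consist of the rules which hold, respectively, in all $\Sigma\subseteq\{0,1\}^I$, in all $\mathrm{Mod}(T)$, and in all $\Sigma\subseteq\{0,1\}^I$ with $I$ finite.

The *standard language* for $L$ is $L\times\mathbb N$, with blocks $\{t\}\times\mathbb N$. A rule is in $\mathsf{Ax}$ if no recursively enumerable theory in the standard language refutes it with these blocks.

A refutation in a finite language can be moved to the standard language by making all unused variables false. Hence
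$$\mathsf{All}\subseteq\mathsf{Th}\subseteq\mathsf{Ax}\subseteq\mathsf{Fin}.$$

## 2 Basic results for theories

### 2.1 Interpolation

The following standard compactness argument shows that $\mathsf{Th}$ describes which interpolation properties of a theory entail which others. Formulas may contain truth constants.

**Fact 2.1.** Let $X,Y,Z\subseteq I$ be pairwise disjoint. The following are equivalent.

1. $\langle X\mid Y\mid Z\rangle$ holds in $\mathrm{Mod}(T)$.
2. Whenever $T\vdash\phi\to\psi$, with $\phi$ over $X\cup Y$ and $\psi$ over $Y\cup Z$, there is $\theta$ over $Y$ with $T\vdash\phi\to\theta$ and $T\vdash\theta\to\psi$.

**Proof.** (1) ⇒ (2): The projections to $Y$ of $\mathrm{Mod}(T\cup\{\phi\})$ and $\mathrm{Mod}(T\cup\{\neg\psi\})$ are closed, and disjoint by (1). A clopen set separates them, and is defined by some $\theta$.

(2) ⇒ (1): Suppose $f,g$ agree on $Y$ and do not combine. By compactness, $T\vdash\phi\to\neg\chi$ for some $\phi$ over $X\cup Y$ true in $f$ and some $\chi$ over $Y\cup Z$ true in $g$. An interpolant over $Y$ would be true in $f$ and false in $g$. □

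### 2.2 Minimal models

Order models pointwise, with $0<1$, as in circumscription.

**Fact 2.2.** $\mathsf{All}$ is recursively enumerable. Every rule outside $\mathsf{All}$ is refuted by the set of minimal models of some theory.

**Proof.** A function set over $L$ is a relation of arity $|L|$, and a triple is a first-order sentence about it. The completeness theorem gives the first claim.

By Löwenheim–Skolem, a rule outside $\mathsf{All}$ is refuted by some $\Sigma\subseteq\mathbb N^L$. Let $\overline\Sigma$ be its closure in the compact space $(\mathbb N\cup\{\infty\})^L$. Code $f$ by the model $f^*$ in which the variable $(t,n)$ is false iff $f(t)=n$. The coding is continuous and injective, so the image of $\overline\Sigma$ is some $\mathrm{Mod}(T)$.

We have $f^*\le g^*$ iff $g$ arises from $f$ by replacing some values by $\infty$. Each $g\in\overline\Sigma$ agrees with some $f\in\Sigma$ wherever $g$ is finite. So the minimal models of $T$ are exactly the codes of the members of $\Sigma$. □

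### 2.3 Overlapping triples

Definition 1.1 makes sense when $X,Y,Z$ overlap. We write $Y\to t$ for $\langle t\mid Y\mid t\rangle$. This says that $f(t)$ is a function of $f\restriction Y$. In a compact function set that function is continuous, because restriction to $Y$ is a quotient map onto its image.

We remove overlaps by taking three copies of each letter. Copies are used for this purpose in [Her95], and for random variables in [Li22a]. Here we have to preserve compactness as well.

**Definition 2.1.** Let $\Gamma$ be a finite set of possibly overlapping triples over $L$, and let $t^*\in L$. Write $t_i=(t,i)$ and $X_i=X\times\{i\}$. The rule $R(\Gamma,t^*)$ over $L\times\{1,2,3\}$ has the premises

- $\langle t_i\mid t_j\mid\text{all remaining letters}\rangle$, for $t\in L$ and $i\ne j$;
- $\langle X_1\mid Y_2\mid Z_3\rangle$, for $\langle X\mid Y\mid Z\rangle\in\Gamma$.

Its conclusion is $\langle t^*_1\mid\mid t^*_3\rangle$.

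**Fact 2.3.**

1. If $\Sigma$ satisfies $\Gamma$ and $t^*$ is not constant on $\Sigma$, then repeating each coordinate three times gives a refutation of $R(\Gamma,t^*)$.
2. If a compact function set refutes $R(\Gamma,t^*)$, then some compact function set satisfies $\Gamma$ with $t^*$ not constant. If the first set is finite, so is the second.

**Proof.** (1) is immediate from the definitions.

(2) Let $\Sigma$ refute the rule. Fix $t$, and let $\Theta_t$ be the projection of $\Sigma$ to $t_1,t_2,t_3$. Call two elements of $\Theta_t$ *neighbours* if they agree in some coordinate, and let $\sim$ be the transitive closure of this relation. We claim:

$(*)$ If $f\in\Sigma$ projects to $u$, and $v\sim u$, then replacing any one value $u_i$ in $f$ by $v_i$ gives a member of $\Sigma$.

We use induction on the length of a chain of neighbours from $u$ to $v$. Length zero is trivial. Otherwise let the chain end in $v',v$, with $v'_j=v_j$. By induction we may replace $u_j$ by $v_j$, which settles the case $i=j$.

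If $i\ne j$, let $k$ be the third index. The function just obtained agrees at $t_j$ with a function projecting to $v$. So $\langle t_i\mid t_j\mid\dots\rangle$ lets us replace $u_i$ by $v_i$. The result agrees with $f$ at $t_k$, so $\langle t_j\mid t_k\mid\dots\rangle$ lets us restore $u_j$. This proves $(*)$.

It follows that $u\sim v$ iff $(u_1,v_2,v_3)\in\Theta_t$. Thus $\sim$ is closed, and $\Theta_t/{\sim}$ is compact Hausdorff. Let $\hat f(t)$ be the class of the projection of $f$. Then $\hat\Sigma=\{\hat f:f\in\Sigma\}$ is a compact function set over $L$, and each single value $f(t_i)$ determines $\hat f(t)$.

Let $\langle X\mid Y\mid Z\rangle\in\Gamma$, and let $\hat f,\hat g$ agree on $Y$. By $(*)$ we can make $g$ agree with $f$ on $Y_2$ without changing $\hat g$. If $h$ combines $f,g$ for $\langle X_1\mid Y_2\mid Z_3\rangle$, then $\hat h$ combines $\hat f,\hat g$. So $\hat\Sigma$ satisfies $\Gamma$.

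Finally, if $t^*$ were constant on $\hat\Sigma$, then $(*)$ would give $\langle t^*_1\mid\mid t^*_3\rangle$ in $\Sigma$. □

## 3 There is no arithmetical characterization

### 3.1 Discussion

We first use triples to force an abelian group $V$ with endomorphisms satisfying prescribed equations. This is Herrmann's strategy, followed also in [Li22b], and we prove a version for compact sets. The equations will say that a nondeterministic machine runs forever.

The new step forces a nonlinear operation as well. Its intended meaning is the sum $\sum_n N^n(s_nq)$, where $N$ performs one unmarked step of the machine. In a compact function set the operation must be uniformly continuous. We show that this prevents the machine from taking only unmarked steps from some point on. Finitely many triples can therefore say that something happens infinitely often.

### 3.2 Addition

Let $L_0$ be a finite vector space over $\mathbb F_2$, and let $L$ be obtained from it by adding three basis vectors $x,y,z$. *Every element of $L$ is a letter.* Consider the following triples.

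**(P1)** $s,t\to s+t$, for all $s,t\in L$.

**(P2)** $\langle t\mid\mid L'\rangle$, for every subspace $L'\supseteq L_0$ and every $t\notin L'$.

**Fact 3.1.** Let $\Sigma$ be a nonempty compact function set over $L$ satisfying (P1) and (P2). There are a compact Hausdorff abelian group $V$ with $v+v=0$ for all $v$, and a continuous map $f\mapsto\bar f$ from $\Sigma$ to $V^{L_0}$, such that:

1. every $\bar f$ is additive, and some $\bar f$ is zero;
2. $\bar f(s)=\bar g(s)$ iff $f(s)=g(s)$;
3. if $\langle x\mid\mid x+s\rangle$ holds, then $\bar f(s)$ takes all values in $V$ as $f$ varies.

If $\Sigma$ is finite, so is $V$.

**Proof.** Let $K_t$ be the set of values actually taken at $t$. Let $H$ be the span of $L_0,y,z$, and let $\mathcal K$ be the disjoint union of the $K_t$ with $t\notin H$.

For $f\in\Sigma$ and $s\in H$, define $f_s:\mathcal K\to\mathcal K$ as follows. Given $v\in K_t$, choose by (P2) some $h\in\Sigma$ which agrees with $f$ on $H$ and has $h(t)=v$. Put $f_s(v)=h(t+s)\in K_{t+s}$.

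By $s,t\to s+t$, this depends only on $v$ and $f(s)$. By $t,s+t\to s$, the map $f_s$ in turn determines $f(s)$. Using the same $h$ twice gives
$$f_sf_{s'}=f_{s+s'},\qquad f_0=\mathrm{id}.$$

Any two maps $f_s,g_{s'}$ commute. Indeed, if $s'\notin L_0+\mathbb F_2s$, then (P2) gives $h$ with $h(s)=f(s)$ and $h(s')=g(s')$, and $h_s,h_{s'}$ commute. Otherwise $s'$ is a sum of two elements of $H$ outside the proper subspace $L_0+\mathbb F_2s$, and we apply the first case twice.

So these involutions generate an abelian group $\mathcal G$ in which every element is its own inverse. Let $V$ be the subgroup of elements mapping each $K_t$ to itself. Fix $o\in\Sigma$, and put
$$\bar f(s)=f_so_s\in V\qquad(s\in H).$$
Writing $V$ additively, we have (1) and (2).

Suppose $s\in H$ and $\langle x\mid\mid x+s\rangle$ holds. For any $v\in K_x$ there is $f$ with $f(x)=v$ and $f(x+s)=o(x+s)$. Then $\bar f(s)$ sends $o(x)$ to $v$.

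By (P2), this applies to $s=y$ and $s=z$. Thus $V$ is transitive on $K_x$, and $\mathcal G$ is transitive on $\mathcal K$. In a transitive abelian permutation group, only the identity has a fixed point. So evaluation at $o(x)$ is a bijection $V\to K_x$. This proves (3) and the claim on finiteness.

Give $V$ the topology of $K_x$. Then $\bar f(s)$ corresponds to $f_s(o(x+s))$, which is continuous in $f$ by $s,x+s\to x$. The continuous map $f\mapsto(\bar f(y),\bar f(z))$ is onto $V^2$, since both components are onto and $\langle y\mid\mid z\rangle$ holds. It is therefore a quotient map. Its composite with addition is the continuous map $f\mapsto\bar f(y+z)$. Hence addition is continuous. □

### 3.3 Machines

**Definition 3.1.** A *machine* $\mathcal M$ has finitely many states, one of them initial, counters $1,\dots,m$, and finitely many transitions, some of them *marked*. A transition has a source and a target state. On each counter it does nothing, adds 1, subtracts 1 (possible only at a positive value), or tests for zero (possible only at zero).

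A *run* is a sequence of successively possible transitions, starting in the initial state with all counters zero. It is *recurring* if it takes marked transitions infinitely often.

Part (1) of the next fact is well known, see [Har86], [AH94].

**Fact 3.2.**

1. For every $\Sigma^1_1$ set $Q\subseteq\mathbb N$ one can compute machines $\mathcal M_n$ such that $n\in Q$ iff $\mathcal M_n$ has a recurring run.
2. If $Q$ is $\Sigma^0_3$, one can arrange in addition that $\mathcal M_n$ has a computable recurring run whenever $n\in Q$.

**Proof.** Machines can evaluate any decidable predicate, and can guess a number by an unmarked loop which increments a counter.

(1) Write $n\in Q$ as $\exists\alpha\in\mathbb N^{\mathbb N}\,\forall j\,\theta(n,\alpha\restriction j)$, with $\theta$ decidable. The machine guesses the values of $\alpha$ one by one and tests each initial segment. It stops on failure, and takes one marked transition on success.

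(2) Write $n\in Q$ as $\exists i\,\forall j\,\exists k\,\theta(n,i,j,k)$. The machine guesses $i$. It then searches deterministically, for each $j$ in turn, for a suitable $k$, and takes one marked transition on each success. □

We translate $\mathcal M$ into equations over $\mathbb F_2$ in noncommuting symbols. The symbols are $U_i,D_i$ for $0\le i\le m$, a symbol $C_\delta$ for each transition $\delta$, and $E,P,B,N$. The additional counter $0$ is a clock.

Let $O_{\delta,i}$ be $1$, $U_i$, $D_i$ or $1+D_iU_i$, according to which of the four operations $\delta$ performs on counter $i$. Abbreviate
$$A_\delta=C_\delta U_0O_{\delta,1}\cdots O_{\delta,m},\qquad F=\sum_{\delta\text{ marked}}A_\delta,\qquad G=\sum_{\delta\text{ unmarked}}A_\delta.$$

The equations are as follows.

**(E1)** $U_iD_i=1$. Each of $U_i,D_i$ commutes with every $C_\delta$, and with $U_j,D_j$ for $j\ne i$.

**(E2)** $ED_i=0$. Further, $EC_\delta=0$ unless $\delta$ starts in the initial state, and $C_\delta C_{\delta'}=0$ unless $\delta'$ starts where $\delta$ ends.

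**(E3)** $EP=E$, $\quad PA_\delta P=PA_\delta$, $\quad P(F+G)B=P$, $\quad N=PG$.

**Fact 3.3.** Let the symbols act linearly, from the right, on an $\mathbb F_2$-space $W$, satisfying (E1)–(E3) and $E\ne0$.

1. $W$ is infinite.
2. If $\{wN^n:n\in\mathbb N\}$ is finite for every $w\in W$, then $\mathcal M$ has a recurring run.

**Proof.** Choose $w_0\ne0$ in $WE$. For transitions $\delta_1,\dots,\delta_n$, the vector $w'=w_0C_{\delta_1}\cdots C_{\delta_n}$ is annihilated by all $D_i$. It is zero if the states do not fit together, starting from the initial state.

On $w'U_0^{k_0}\cdots U_m^{k_m}$, the operator $D_i$ lowers $k_i$ if $k_i>0$, and gives zero otherwise. So $1+D_iU_i$ fixes this vector if $k_i=0$, and gives zero otherwise. By induction,
$$w_0A_{\delta_1}\cdots A_{\delta_n}=\begin{cases}w'U_0^nU_1^{k_1}\cdots U_m^{k_m}&\text{if }\delta_1\dots\delta_n\text{ is a run ending with counters }k_1,\dots,k_m,\\0&\text{if it is not a run.}\end{cases}$$

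Let $W_n$ be the span of these vectors for fixed $n$. A nonzero $w\in W_n$ has $wD_0^n\ne0$ and $wD_0^{n+1}=0$. So different $W_n$ have only $0$ in common.

By the first two equations of (E3), $P$ is the identity on each $W_n$. By the other two, $F+G$ maps $W_n$ injectively into $W_{n+1}$, and $N$ agrees with $G$ on $W_n$. In particular all $W_n$ are nonzero, which proves (1).

For (2), let $0\ne w\in W_n$. The nonzero vectors $wG^l=wN^l$ are pairwise distinct, so there is a largest $l$ with $wG^l\ne0$. Then
$$wG^lF=wG^l(F+G)\ne0.$$
Repeating this from $w_0$, we find $l_1,l_2,\dots$ such that $w_0G^{l_1}F\cdots G^{l_j}F\ne0$ for every $j$.

Expanding these products gives arbitrarily long runs which follow one fixed pattern: $l_1$ unmarked transitions, one marked, $l_2$ unmarked, one marked, and so on. By König's lemma an infinite run follows this pattern. □

### 3.4 Construction of the rule

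Add two further symbols $J,S$. Let $\ell\ge1$ bound the lengths of the words in the expanded equations (E1)–(E3). Let $L_0$ have the following formal expressions as a basis:

- $[\omega u]$, where $u\in\{p,q,r,a,b,c,d,e\}$ and $\omega$ is a word of at most $\ell$ symbols;
- $\xi$, and $[\rho\xi]$ for each symbol $\rho$.

For empty $\omega$ we write $u$ instead of $[\omega u]$. Form $L$ as in Section 3.2. Let $\Gamma_{\mathcal M}$ consist of (P1), (P2), and the following triples.

**(P3)** $\langle x\mid\mid x+t\rangle$ for $t\in\{p,q,r,\xi\}$, and
$$\langle p\mid\mid q\rangle,\qquad\langle p,q\mid\mid r\rangle,\qquad\langle\xi\mid\mid\text{all letters }[\omega u]\rangle.$$

**(P4)** For every symbol $\rho$ and every $[\omega u]$ with $|\omega|<\ell$:
$$\xi\to[\rho\xi],\qquad \xi+[\omega u]\to[\rho\xi]+[\rho\omega u].$$

**(P5)** $\emptyset\to[\omega_1p]+\dots+[\omega_kp]$, for each equation of (E1)–(E3), written as $\omega_1+\dots+\omega_k=0$.

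**(P6)**
$$q,r\to a,\qquad p,r\to b,\qquad p,q\to c,$$
$$p,\,q+r\to b+c,\qquad q,\,p+r\to a+c,\qquad r,\,p+q\to a+b,$$
$$p+q,\,p+r\to a+b+c+p.$$

**(P7)**
$$q,r\to d,\qquad p,q\to e,$$
$$q,\,r+[Jp]\to d+c,\qquad q,\,r+p\to d+e,\qquad q,\,r+[Sp]\to d+[Ne].$$

Set $R_{\mathcal M}=R(\Gamma_{\mathcal M},[Ep])$. This rule is computable from $\mathcal M$.

### 3.5 From a refutation to a run

**Proposition 3.4.** No finite function set refutes $R_{\mathcal M}$. If a compact function set refutes it, then $\mathcal M$ has a recurring run.

**Proof.** Start from a compact refutation. Fact 2.3 gives a compact function set satisfying $\Gamma_{\mathcal M}$ in which $[Ep]$ is not constant. Apply Fact 3.1 and replace each $f$ by $\bar f$. This preserves all triples over $L_0$.

We now have a compact set $\Sigma$ of additive maps $L_0\to V$ which contains the zero map. We read each letter as a function from $\Sigma$ to $V$. By (P3), $(p,q,r)$ takes all values in $V^3$, and $\xi$ can be given any value without changing any $[\omega u]$.

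*(1) The symbols are endomorphisms.* By (P4), $[\rho\xi]=\rho(\xi)$ for a continuous map $\rho:V\to V$ with $\rho(0)=0$.

Given a member of $\Sigma$ and a letter $[\omega u]$ with $|\omega|<\ell$, change the value of $\xi$ to that of $[\omega u]$. The new member agrees with the zero map at $\xi+[\omega u]$, hence also at $[\rho\xi]+[\rho\omega u]$. This shows
$$[\rho\omega u]=\rho([\omega u])$$
throughout $\Sigma$.

Now (P4), for $[\omega u]=p$, says that $\rho(v)+\rho(v')$ depends only on $v+v'$. So $\rho$ is additive. By (P5), these endomorphisms satisfy (E1)–(E3). Also $E\ne0$, since $[Ep]$ is not constant.

Let $W$ be the space of continuous homomorphisms $V\to\mathbb F_2$, with the right action $w\rho=w\circ\rho$. The continuous characters of a compact Hausdorff abelian group separate its points, and here they take only the values $\pm1$. So $E\ne0$ on $W$.

By Fact 3.3, $W$ is infinite. Hence $V$ is infinite, and the refutation was not finite. It remains to show that each set $\{wN^n:n\in\mathbb N\}$ is finite.

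*(2) The function $c$ is nonlinear.* By (P6) and (P7), we may regard $a,b,c,d,e$ as continuous functions of $(p,q,r)\in V^3$. For such a function $\varphi$, put
$$\partial_1^v\varphi(p,q,r)=\varphi(p+v,q,r)+\varphi(p,q,r).$$
Define $\partial_2^v$ and $\partial_3^v$ likewise for the other two arguments. All these operators commute.

Fix $v$ and omit it for the moment. The first line of (P6) gives $\partial_1a=\partial_2b=\partial_3c=0$. By the second line, adding $v$ to $q$ has the same effect on $b+c$ as adding it to $r$. This and its two analogues give
$$\partial_2c=\partial_3b,\qquad\partial_1c=\partial_3a,\qquad\partial_1b=\partial_2a.$$

By the last line of (P6), adding $v$ to all three arguments adds $v$ to $a+b+c$. This shift is the operator $(1+\partial_1)(1+\partial_2)(1+\partial_3)$. Thus
$$v=(\partial_2a+\partial_3a+\partial_2\partial_3a)+(\partial_1b+\partial_3b+\partial_1\partial_3b)+(\partial_1c+\partial_2c+\partial_1\partial_2c).$$
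The six first differences cancel in pairs, and the three second differences are equal. Therefore
$$\partial_1^v\partial_2^vc=v\qquad\text{for all }v\in V.\tag{3.1}$$

*(3) The function $d$ contains all powers of $N$.* The first line of (P7) gives $\partial_1^vd=\partial_3^ve=0$. In the second line, compare adding $v$ to $p$ with adding $Jv$, $v$ and $Sv$, respectively, to $r$. We obtain, for all $v$,
$$\partial_3^{Jv}d=\partial_1^vc,\qquad\partial_3^vd=\partial_1^ve,\qquad\partial_3^{Sv}d=N\partial_1^ve=N\partial_3^vd.$$
By induction, $\partial_3^{S^nJv}d=N^n\partial_1^vc$. Applying $\partial_2^v$ and using (3.1), we get
$$N^nv=\partial_3^{S^nJv}\,\partial_2^vd\qquad\text{for all }n\text{ and }v.\tag{3.2}$$

*(4) Compactness.* Let $w\in W$. The map $w\circ d:V^3\to\mathbb F_2$ is uniformly continuous. So the subgroup
$$V_0=\{v:\partial_2^v(w\circ d)=0\}$$
is open, and hence of finite index in $V$. By (3.2), every $wN^n$ vanishes on $V_0$. Only finitely many elements of $W$ do so. Fact 3.3 now gives a recurring run. □

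### 3.6 From a run to a refutation

**Proposition 3.5.**

1. If $\mathcal M$ has a recurring run, some theory in the standard language refutes $R_{\mathcal M}$.
2. If this run is computable, the theory can be chosen decidable.
3. If $\mathcal M$ has any infinite run, then $R_{\mathcal M}\notin\mathsf{All}$.

**Proof.** Let $\delta_0,\delta_1,\dots$ be an infinite run. Let $W$ have as a basis the set $\Lambda$ of tuples $(l;k_0,\dots,k_m)$ of natural numbers. Put $\lambda_n=(n;n,k_1,\dots,k_m)$, where $k_1,\dots,k_m$ are the counter values after $n$ steps. Define a right action on the basis:

- $U_i$ raises $k_i$ by one, and $D_i$ lowers it by one if it is positive;
- $C_\delta$ raises $l$ by one if $\delta=\delta_l$;
- $E$ fixes $\lambda_0$, and $P$ fixes every $\lambda_n$;
- $B$ sends $\lambda_{n+1}$ to $\lambda_n$.

In all other cases the result is $0$. Put $N=PG$. Equations (E1) and (E2) are immediate. Equations (E3) hold because $\lambda_nA_\delta$ is $\lambda_{n+1}$ for $\delta=\delta_n$, and $0$ otherwise.

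Let $V=\mathrm{Hom}(W,\mathbb F_2)=\mathbb F_2^\Lambda$, with the product topology and coordinatewise multiplication. Setting $(\rho v)(w)=v(w\rho)$ gives continuous endomorphisms of $V$ which satisfy (E1)–(E3) and $E\ne0$.

(1) A computable bijection $\Lambda\to\mathbb N\times\Lambda$ lets us read each $s\in V$ as a sequence $(s_0,s_1,\dots)\in V^{\mathbb N}$. Define
$$Jv=(v,0,0,\dots),\qquad Ss=(0,s_0,s_1,\dots),\qquad s*v=\sum_{n\ge0}N^n(s_nv).$$
Since the run is recurring, each $\lambda\in\Lambda$ is annihilated by a power of $N$. So in each coordinate the sum has a fixed finite number of terms, and $*$ is continuous. It is additive in $s$, and
$$(Jv')*v=v'v,\qquad(Ss)*v=N(s*v).\tag{3.3}$$

Let $p,q,r,\xi,x,y,z$ range freely over $V$, and set
$$a=qr,\qquad b=pr,\qquad c=pq,\qquad d=r*q,\qquad e=p*q.$$
Set $[\omega u]=\omega(u)$ and $[\rho\xi]=\rho(\xi)$, and extend additively to $L$. The resulting function set $\Sigma\subseteq V^L$ is a continuous image of $V^7$, so it is closed.

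The letter $[Ep]$ is not constant. Conditions (P1), (P3), (P4) and (P5) hold by construction. Condition (P6) follows from distributivity and $(p+q)(p+r)=p+a+b+c$. Condition (P7) follows from (3.3), which gives
$$d+c=(r+Jp)*q,\qquad d+e=(r+p)*q,\qquad d+Ne=(r+Sp)*q.$$

For (P2), choose a linear map $\kappa:L\to\mathbb F_2$ which vanishes on $L'$ and has $\kappa(t)=1$. Add $\kappa(x)v$, $\kappa(y)v$ and $\kappa(z)v$ to $x,y,z$, respectively. This leaves all values on $L'$ unchanged and adds the arbitrary element $v$ at $t$.

By Fact 2.3, tripling the coordinates gives a closed set which refutes $R_{\mathcal M}$. After a computable enumeration of $\Lambda$, it is the model set of a theory in the standard language.

(2) If the run is computable, we can compute for each $\lambda$ an $n$ with $\lambda N^n=0$. Each propositional variable is then an effectively given Boolean function of finitely many coordinates of $V^7$. Whether a formula is true throughout the refuting set can be decided by a truth table.

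(3) The space $V$ and the space of finitely supported sequences in $V$ have the same infinite dimension. Identify them by any linear isomorphism, and define $J,S,*$ by the same formulas. The sums are now finite, and (3.3) holds. The verification of (P1)–(P7) did not use continuity, so we again obtain a refutation, which need not be closed. □

## 4 Systematic description of the valid rules

### 4.1 Splitting trees

When two functions agree on $Y$ and fail to combine, the construction in [GS11] adds their combination. For theories we use the opposite move, as in Example 1.1 (1). We split values, so that the two functions no longer agree on $Y$.

**Definition 4.1.** Fix a rule $R$ over $L$. A *stage* is a finite set $\Sigma\subseteq\mathbb N^L$ with two members $\sigma,\tau$ which agree on the middle set of the conclusion, but do not combine for the conclusion.

A *splitting* of this stage is a stage $(\Sigma',\sigma',\tau')$, together with maps $\pi_t$ defined on the values of $\Sigma'$ at $t$, such that:

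1. the coordinatewise map $\pi$ sends $\Sigma'$ onto $\Sigma$, $\sigma'$ to $\sigma$, and $\tau'$ to $\tau$;
2. for every premise $\langle X\mid Y\mid Z\rangle$ and all $f,g\in\Sigma'$ agreeing on $Y$, the functions $\pi f,\pi g$ combine for that premise in $\Sigma$.

The *splitting tree* of $R$ consists of the finite sequences of stages, each given as a splitting of the preceding one. It is computable, uniformly in $R$.

**Proposition 4.1.** The following are equivalent.

1. $R\notin\mathsf{Th}$.
2. The splitting tree of $R$ has an infinite branch.
3. A theory in the standard language refutes $R$.

**Proof.** (1) ⇒ (2): Let the closed set $\Sigma\subseteq\{0,1\}^I$ refute $R$ with blocks $I_t$, and let $\sigma,\tau$ witness the failure of the conclusion. For finite $I'\subseteq I$, the blocks $I_t\cap I'$ give a finite function set $\Sigma[I']$.

By compactness, two functions whose images combine in every $\Sigma[I']$ combine in $\Sigma$. So for all sufficiently large finite $I'$, the set $\Sigma[I']$ with the images of $\sigma,\tau$ is a stage, after renaming its values.

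Fix such an $I'$ and a premise $\langle X\mid Y\mid Z\rangle$. The pairs in $\Sigma^2$ whose images do not combine for it in $\Sigma[I']$ form a compact set. Since the premise holds, each such pair differs at a variable in $\bigcup_{t\in Y}I_t$. Finitely many of these variables therefore suffice to distinguish all such pairs.

Add them to $I'$, for every premise, to obtain $I''$. Then $\Sigma[I'']$ is a splitting of $\Sigma[I']$, with restriction as $\pi$. Repeating this gives an infinite branch.

(2) ⇒ (3): Let $(\Sigma_n,\sigma_n,\tau_n)$ be an infinite branch. Let $\Sigma$ consist of the functions $f(t)=(f_0(t),f_1(t),\dots)$, where $f_n\in\Sigma_n$ and $\pi f_{n+1}=f_n$. Coding each finite set of values by bits makes $\Sigma$ a closed set in the standard language.

If $f,g\in\Sigma$ agree on the middle set of a premise, then $f_n,g_n$ combine in $\Sigma_n$ for every $n$. There are finitely many combinations at each level, and $\pi$ sends combinations to combinations. König's lemma gives a combination in $\Sigma$, so the premises hold.

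The functions given by $(\sigma_n)$ and $(\tau_n)$ agree on the middle set of the conclusion. They do not combine, since $\sigma_0,\tau_0$ do not.

(3) ⇒ (1) is trivial. □

In particular, uncountable languages give the same rules as countable ones.

### 4.2 Proof of Theorem 1.1

(2) By Proposition 4.1, membership in $\mathsf{Th}$ is the well-foundedness of a computable tree, so $\mathsf{Th}$ is $\Pi^1_1$. Propositions 3.4 and 3.5 give
$$R_{\mathcal M}\in\mathsf{Th}\iff\mathcal M\text{ has no recurring run}.$$
Hardness follows from Fact 3.2 (1).

(3) By Fact 2.1, the statement that a triple holds for the $e$-th recursively enumerable theory is $\Pi^0_2$. Quantifying over $e$ shows that $\mathsf{Ax}$ is $\Pi^0_3$. For decidable theories, quantify also over a program, under the $\Pi^0_2$ hypothesis that it decides the consequences of the theory.

For hardness, take the machines of Fact 3.2 (2). If $n\in Q$, a decidable theory refutes $R_{\mathcal M_n}$. If $n\notin Q$, no theory does.

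(4) This is Fact 2.2.

(1) The inclusions were noted in Section 1.4. The set $\mathsf{All}$ is $\Sigma^0_1$, and $\mathsf{Fin}$ is $\Pi^0_1$ because finite refutations can be enumerated. By (2) and (3), any two consecutive sets in the chain differ. □

### 4.3 Examples and consequences

**Example 4.1.** Let $\mathcal M$ have one state, no counters, and one transition.

(1) If the transition is unmarked, there is an infinite run but no recurring run. So $R_{\mathcal M}$ holds for all theories and fails for some set of models. It cannot be obtained from the function trees of [GS11], since those are sound for arbitrary sets.

(2) If the transition is marked, $R_{\mathcal M}$ holds in every finite language and fails for a decidable theory.

**Corollary 4.2.**

1. No effective calculus with finite derivations generates exactly $\mathsf{Th}$, even from a hyperarithmetical set of initial rules.
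2. The heights of the splitting trees of rules in $\mathsf{Th}$ are unbounded among the computable ordinals.
3. Some rule is refuted by a theory in the standard language, but by no hyperarithmetical theory in that language.

**Proof.** If any of these failed, $\mathsf{Th}$ would be $\Delta^1_1$, contradicting Theorem 1.1 (2). For (1), the derivable rules are recursively enumerable relative to the initial ones.

For (2), we use Spector's result that the indices of computable well-founded trees of height below a fixed computable ordinal form a $\Delta^1_1$ set.

For (3), "$T$ refutes $R$" is arithmetical by Fact 2.1. By Kleene's theorem, existential quantification of an arithmetical predicate over hyperarithmetical sets gives a $\Pi^1_1$ predicate. So the complement of $\mathsf{Th}$ would be $\Pi^1_1$. Both cited results can be found in [Sac90]. □

**Remark 4.3.** Call a preferential structure definability preserving if its set $\mu(\mathrm{Mod}(T))$ of preferred models is the model set of a theory for every $T$. The empty preference relation is an example. So the rules common to the sets $\mu(\mathrm{Mod}(T))$ of all such structures are exactly $\mathsf{Th}$. Without this requirement they are exactly $\mathsf{All}$, by Fact 2.2. Definability preservation thus turns a recursively enumerable set of independence rules into a $\Pi^1_1$-complete one.
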